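# Reweighted least trimmed squares without rate conditions on the trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted least trimmed squares (RLTS) is least trimmed squares (LTS) with an estimated fraction of retained observations. Čížek (2010) showed that its slopes are asymptotically equivalent to those of LTS if this fraction converges at rate $n^{-1/2}$. We remove the rate condition by proving a linear representation of LTS that is uniform in the amount of trimming. The data may be $\beta$-mixing. The errors must have continuous, strictly unimodal conditional densities and be either symmetric or independent of the regressors. The representation needs error moments only if the trimmed fraction may approach zero, and it determines the intercept under asymmetry explicitly. For independent observations with at least two slopes and a smooth error density not depending on the regressors, convergence of the fraction is also necessary. Finally, for independent observations with errors of infinite variance independent of the regressors, we prove equivalence under vanishing trimming whenever the ratio of the two minimized objective functions tends to one.

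*Keywords:* adaptive trimming, asymptotic linearity, heavy tails, least trimmed squares

*JEL codes:* C13, C21, C22

## 1. Introduction

Regression estimators with a high breakdown point are usually followed by a second step that restores their precision. If this step is least squares (LS) after deleting large residuals, the result inherits the convergence rate of the first step (He and Portnoy, 1992). The data-dependent cut-off of Gervini and Yohai (2002) gives full efficiency for normal errors, but for other errors the limit still depends on the first step. Čížek (2010, 2013) therefore proposed to take from the initial fit only the number $\hat h_n$ of observations to be retained, and then to apply the least trimmed squares (LTS) estimator of Rousseeuw (1984). The result is called reweighted least trimmed squares (RLTS).

The main theorem on RLTS (Čížek, 2010, Theorem 4; we refer to this version throughout) assumes $\hat h_n/n-\lambda=\mathcal O_p(n^{-1/2})$. It states that RLTS and LTS with the fixed fraction $\lambda$ differ by $o_p(n^{-1/2})$, apart from an unspecified $\mathcal O_p(n^{-1/2})$ term in the intercept under asymmetry. The rate condition ties RLTS to the initial estimator again. With asymmetric errors, for example, it is verified only for a $\sqrt n$-consistent initial fit or after discretizing the trimming.

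Several other results are related.

- LTS with a fixed fraction is studied by Butler (1982) for location, and by Čížek (2006), Víšek (2006) and Zuo (2024) for regression. Berenguer-Rico et al. (2023) use a different model, in which outliers lie outside the range of the good errors.
- The closest work on adaptive versions is Čížek (2011), who shows that least weighted squares with estimated weights is independent of an initial fit that need not be $\sqrt n$-consistent. Particular trimming rules are analyzed by Bednarski and Clarke (2002) and Bednarski et al. (2010).
- Handling adaptive trimming through an expansion uniform in the trimming level goes back to Jaeckel (1971) for trimmed means. Such expansions exist for the Forward Search (Johansen and Nielsen, 2016) and iterated Huber-skip estimators (Jiao, 2026), which start from a preliminary fit.
- Vanishing trimming under infinite variance is studied for sums by Griffin and Pruitt (1987) and Berkes et al. (2011), and for a tail-trimmed estimator of autoregressions by Hill (2013).

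In this paper, we prove three results for errors with strictly unimodal conditional densities.

First, the global LTS minimizer has a linear representation that holds simultaneously for all retained fractions in a compact subinterval of $(0,1)$. Under the usual moment condition for LS, the interval may include the fraction one (Theorem 2). The data may be dependent, and the errors may be heteroscedastic and symmetric, or asymmetric and independent of the regressors.

Second, $\hat h_n/n\to\lambda$ in probability therefore suffices for the equivalence of RLTS and LTS, and the intercept term is found explicitly. For independent data with at least two slopes and a smooth error density not depending on the regressors, this condition is also necessary (Theorem 3).

Third, for independent data with errors independent of the regressors, the equivalence extends to vanishing trimming with infinite variance, without any assumption on the tails (Theorem 4).

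To our knowledge, the uniform representation, the converse and the infinite-variance theorem are new for LTS regression.

Section 2 defines the estimators and Section 3 describes their population counterpart. Section 4 contains the main results and Section 5 three examples. All proofs are in the appendices.

## 2. Least trimmed squares and data-dependent trimming

Consider the model

$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^p$ has first coordinate one and $p$ is fixed. Let $r_i(\beta)=y_i-x_i^\top\beta$, and let $r^2_{[i]}(\beta)$ be the $i$th smallest squared residual. For $1\le h\le n$, put

$$L_n(h)=\min_{\beta\in\mathbb R^p}\sum_{i=1}^h r_{[i]}^2(\beta),\tag{2}$$

and let $\hat\beta_n(h)$ be any minimizer. For $\lambda\in(0,1]$ and a random integer $\hat h_n\in\{1,\dots,n\}$, we write $\hat\lambda_n=\hat h_n/n$ and

$$\hat\beta_n^{(LTS)}=\hat\beta_n([\lambda n]),\qquad \hat\beta_n^{(RLTS)}=\hat\beta_n(\hat h_n).$$

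We allow $\hat h_n$ to be any function of the data. The leading example is the rule that Čížek (2010) adapted from Gervini and Yohai (2002). Let $F_n^+$ be the empirical distribution function of $|r_i(\hat\beta_n^0)|/\hat\sigma_n^0$ for initial estimates $\hat\beta_n^0$ and $\hat\sigma_n^0$, and let $F_0^+$ be a reference distribution function. For a cut-off $t_0>0$, the rule is

$$\hat h_n=\Big[n\max\Big\{\tfrac12,\;1-\sup_{t\ge t_0}\{F_0^+(t)-F_n^+(t)\}_+\Big\}\Big].\tag{3}$$

## 3. Fundamental properties

We call a density $f$ *strictly unimodal* if it is continuous on $\mathbb R$, the set $\{f>0\}$ is an interval, and on this interval $f$ strictly increases up to its mode and strictly decreases afterwards. For $q>0$, define

$$\rho_q(t)=\int\min\{(w-t)^2,q^2\}f(w)\,dw .$$

The next lemma supplies the identification and rank conditions for LTS, so they need not be assumed.

**Lemma 1.** *Let $f$ be strictly unimodal. For every $q>0$, there is exactly one $c=c(q)$ such that*

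$$\ell(q):=\int_{c-q}^{c+q}f(w)\,dw>0\quad\text{and}\quad\int_{c-q}^{c+q}(w-c)f(w)\,dw=0 .$$

*With $f_\pm=f(c\pm q)$ and $m=\ell(q)-q(f_++f_-)$, the following statements hold.*

1. *The point $c(q)$ is the unique minimizer of $\rho_q$, which is nonincreasing to its left and nondecreasing to its right.*
2. *We have $m>q|f_+-f_-|$.*
3. *The functions $c$ and $\ell$ are continuously differentiable, with $c'=q(f_+-f_-)/m$ and $\ell'=f_++f_-+q(f_+-f_-)^2/m$. The intervals $[c(q)-q,c(q)+q]$ increase with $q$.*
4. *The function $\ell$ has limits $0$ and $1$ at $0$ and $\infty$, and $f_++f_->0$ whenever $\ell(q)<1$.*

## 4. Asymptotic properties

We state the assumptions first, then the results at rate $\sqrt n$, and finally the result for infinite variance. Throughout, $(x,\varepsilon)$ is a generic observation with law $P$, $P_n$ is the empirical measure, $\mathbb G_n=\sqrt n(P_n-P)$, and $e_1=(1,0,\dots,0)^\top$.

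### 4.1 Assumptions

**Assumption A**

**A1** The sequence $(x_i,\varepsilon_i)$ is either independent and identically distributed (iid), in which case $\nu=2$, or strictly stationary and $\beta$-mixing with coefficients satisfying $j^{\nu/(\nu-2)}(\log j)^{2(\nu-1)/(\nu-2)}\omega_j\to0$ for some $\nu>2$. Moreover, $\mathrm E\|x\|^\nu<\infty$ and $Q=\mathrm E\,xx^\top$ is nonsingular.

**A2** Given $x$, the error has a strictly unimodal density $f(\cdot\,|x)$. Either **(Sym)** this density is symmetric about zero, or **(Ind)** it equals a density $f$ not depending on $x$.

**A3** $\mathrm E\|x\varepsilon\|^\nu<\infty$.

The mixing condition is that of Čížek (2010). Theorem 2 does not need his differentiability, trimmed rank, nonsingularity or residual-density conditions. Assumption A3 is used only when the fraction one is included.

Two of our conditions are not implied by his, and both concern heteroscedastic errors only. We require unimodality conditionally on $x$, because marginal unimodality does not identify $\beta^0$ (Section 5.1). Also, A3 is a moment condition on the product $x\varepsilon$, the usual one for LS. Under (Ind), it reduces to $\mathrm E|\varepsilon|^\nu<\infty$.

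For $\lambda\in(0,1)$, we define a center $c_\lambda$ and a radius $q_\lambda$. Under (Sym), $c_\lambda=0$ and $q_\lambda$ is the $\lambda$-quantile of $|\varepsilon|$. It is unique and continuous in $\lambda$, since $|\varepsilon|$ has a concave distribution function. Under (Ind), $q_\lambda=\ell^{-1}(\lambda)$ and $c_\lambda=c(q_\lambda)$. Under A3, we also put $q_1=\infty$ and $c_1=\mathrm E\varepsilon$. Let

$$u_\lambda=\varepsilon-c_\lambda,\qquad I_\lambda=I(|u_\lambda|\le q_\lambda),$$

so that $\mathrm E I_\lambda=\lambda$ and $\mathrm E\,xu_\lambda I_\lambda=0$. Further, let

$$M(c,q)=\mathrm E\big[xx^\top\{I(|\varepsilon-c|\le q)-qf(c+q|x)-qf(c-q|x)\}\big],$$

$M_\lambda=M(c_\lambda,q_\lambda)$ and $M_1=Q$. Lemma 1, applied conditionally on $x$, shows that $M_\lambda$ is positive definite.

Under (Sym), the influence function is

$$\phi_\lambda=M_\lambda^{-1}x\varepsilon I_\lambda.\tag{4}$$

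Under (Ind), write $f_\pm=f(c_\lambda\pm q_\lambda)$ and

$$m_\lambda=\lambda-q_\lambda(f_++f_-),\qquad \kappa_\lambda=q_\lambda\frac{f_+-f_-}{f_++f_-},\qquad \bar m_\lambda=m_\lambda+\kappa_\lambda(f_+-f_-),$$

with $m_1=\bar m_1=1$ and $\kappa_1=0$. Then $M_\lambda=m_\lambda Q$ and $0<m_\lambda\le\bar m_\lambda\le\lambda$, and the influence function is

$$\phi_\lambda=(Q^{-1}x-e_1)\frac{u_\lambda I_\lambda}{m_\lambda}+e_1\frac{u_\lambda I_\lambda+\kappa_\lambda(\lambda-I_\lambda)}{\bar m_\lambda}.\tag{5}$$

The two formulas agree when both cases apply.

### 4.2 Asymptotic normality

**Theorem 2.** *Let A1 and A2 hold, and let $\Lambda\subset(0,1]$ be a compact interval. If $1\in\Lambda$, let A3 hold as well. Then*

$$\max_{h:\,h/n\in\Lambda}\Big\|\sqrt n\{\hat\beta_n(h)-\beta^0-c_{h/n}e_1\}-\mathbb G_n\phi_{h/n}\Big\|=o_p(1).\tag{6}$$

*Moreover, $\{\mathbb G_n\phi_\lambda\}_{\lambda\in\Lambda}$ converges weakly in the supremum norm to a centered Gaussian process $Z$ with continuous paths and*

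$$\mathrm E\,Z(\lambda)Z(\lambda')^\top=\sum_{j=-\infty}^{\infty}\mathrm E\,\phi_\lambda(x_0,\varepsilon_0)\phi_{\lambda'}(x_j,\varepsilon_j)^\top .$$

Thus the RLTS slopes are $\sqrt n$-consistent for every rule with $\hat\lambda_n\in\Lambda$, even if $\hat\lambda_n$ does not converge. The terms of (5) containing $\kappa_\lambda$ come from the randomness of the trimming point. They affect only the intercept and are absent from the variance in Theorem 3 of Čížek (2010).

**Theorem 3.** *Let A1 and A2 hold and let $\lambda\in(0,1]$. If $\lambda=1$, let A3 hold as well.*

1. *If $\hat\lambda_n\to\lambda$ in probability, then*

$$\sqrt n\big(\hat\beta_n^{(RLTS)}-\hat\beta_n^{(LTS)}\big)=\sqrt n\,(c_{\hat\lambda_n}-c_\lambda)\,e_1+o_p(1),\tag{7}$$

   *and $\sqrt n(\hat\beta_n^{(RLTS)}-\beta^0-c_{\hat\lambda_n}e_1)\xrightarrow{\mathcal L}Z(\lambda)$. Under (Sym), the right-hand side of (7) is $o_p(1)$. Under (Ind) with $\lambda<1$,*

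$$c_{\hat\lambda_n}-c_\lambda=\{\kappa_\lambda/\bar m_\lambda+o_p(1)\}(\hat\lambda_n-\lambda).$$

2. *Conversely, let the data be iid, let (Ind) hold with a continuously differentiable $f$, and let $p\ge3$. Suppose that $\lambda$ and all $\hat\lambda_n$ lie in an interval $\Lambda$ to which Theorem 2 applies. If the slopes of $\hat\beta_n^{(RLTS)}$ and $\hat\beta_n^{(LTS)}$ differ by $o_p(n^{-1/2})$, then $\hat\lambda_n\to\lambda$ in probability.*

For the rule (3), the convergence required in part 1 holds as soon as $\hat\beta_n^0$ and $\hat\sigma_n^0$ have constant probability limits, the latter positive. Indeed, $F_n^+$ then converges uniformly, by the uniform law of large numbers in Appendix B and the continuity of the residual distribution. No rate for the initial fit and no discretization are needed, whether or not the errors are symmetric.

### 4.3 Errors with infinite variance

Theorems 2 and 3 do not cover a trimmed fraction tending to zero when the errors have infinite variance. The normalization then depends on the tails and on the number of trimmed observations.

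Assume (Ind), and absorb the mode of $f$ into the intercept, so that the mode is zero. Let $\gamma$ be the vector of slopes, and let $\zeta_i$ be the vector of nonconstant regressors minus its expectation. If $f$ is symmetric, one may instead take $\gamma=\beta$ and $\zeta_i=x_i$, which includes the intercept. In either version, put $\Omega=\mathrm E\zeta\zeta^\top$. Let $a_1<\dots<a_n$ be the ordered values of $|\varepsilon_i|$, and define

$$\Sigma(h)=\sum_{i=1}^h a_i^2,\qquad T(h)=\sum_{i=1}^n\zeta_i\varepsilon_iI(|\varepsilon_i|\le a_h).$$

Given the absolute errors, $T(h)$ has mean zero and covariance matrix $\Sigma(h)\Omega$.

**Theorem 4.** *Let the data be iid, let A1 and A2 hold with (Ind), and let $\mathrm E\varepsilon^2=\infty$. Let $h_n\le n$ be any nonrandom sequence with $h_n/n\to1$, and put $s_n^2=\Sigma(h_n)$. Then $L_n(h_n)/s_n^2\to1$ in probability. If*

$$L_n(\hat h_n)/L_n(h_n)\to1\quad\text{in probability},\tag{8}$$

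*then*

$$n\{\hat\gamma_n(\hat h_n)-\gamma^0\}=\Omega^{-1}T(h_n)+o_p(s_n),\tag{9}$$

*and hence $\hat\gamma_n(\hat h_n)-\hat\gamma_n(h_n)=o_p(s_n/n)$. If in addition $a_{h_n}/s_n\to0$ in probability, then*

$$nL_n(\hat h_n)^{-1/2}\{\hat\gamma_n(\hat h_n)-\gamma^0\}\xrightarrow{\mathcal L}N(0,\Omega^{-1}).\tag{10}$$

The number $n-h_n$ may be bounded or unbounded. The errors need not have a moment of any positive order or belong to a domain of attraction. Condition (8) involves only observable quantities. When (10) holds, the ordinary LS standard errors for $\gamma$, computed from the retained observations, are asymptotically valid.

## 5. Behavior under particular error distributions

### 5.1 Heteroscedastic errors

Marginal unimodality cannot replace A2. Let $x=(1,d)^\top$, where $d\in\{0,1\}$ and $P(d=1)>0$ is small. Let $\varepsilon\sim N(0,1)$ given $d=0$, and $\varepsilon\sim\frac12N(-2,\frac14)+\frac12N(2,\frac14)$ given $d=1$.

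The derivative of the second density is at most a multiple of $w$ on $[0,2]$ and is negative beyond $2$. For small $P(d=1)$, the marginal density is therefore strictly unimodal, and the median of $|\varepsilon|$ is below $0.9$.

Let $0<q\le0.9$ and $p_q=P\{|N(0,\frac14)|\le q\}$. Given $d=1$, the event $|r(\beta)|\le q$ has probability at most $e^{8q-8}p_q<p_q/2$ at $\beta^0$. It has probability at least $p_q/2$ at $\beta^0+(0,2)^\top$. Hence $\beta^0$ does not minimize the population LTS criterion for $\lambda=1/2$.

### 5.2 Asymmetric errors

Let the data be iid with $\varepsilon\sim\chi^2_6-6$ independent of $x$, and take $\hat h_n=n-[\sqrt n]$. For $\lambda$ near one, only the upper tail is trimmed. With $w_\lambda$ denoting the $\lambda$-quantile of $\varepsilon$,

$$c_\lambda=-\lambda^{-1}\mathrm E\,\varepsilon I(\varepsilon>w_\lambda)\sim2(1-\lambda)\log(1-\lambda).$$

By (7), $\sqrt n$ times the difference of the RLTS and LS intercepts equals $-\{1+o_p(1)\}\log n$, although $\hat\lambda_n-1=\mathcal O(n^{-1/2})$. So the $\mathcal O_p(1)$ bound for the intercept in Theorem 4 of Čížek (2010) can fail at $\lambda=1$, and (7) gives the correct term.

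### 5.3 Heavy-tailed errors

In Theorem 4, let $P(|\varepsilon|>w)$ vary regularly with index $-\alpha$, $0<\alpha<2$, and let $k_n=n-h_n\to\infty$. If $w_n$ is the $(1-k_n/n)$-quantile of $|\varepsilon|$, Karamata's theorem and Chebyshev's inequality give $a_{h_n}\sim w_n$ and $s_n^2\sim\alpha(2-\alpha)^{-1}k_nw_n^2$ in probability.

By regular variation and the monotonicity of $L_n$, both (8) and (10) then hold whenever $(n-\hat h_n)/k_n\to1$ in probability. For standard Cauchy errors, this gives

$$\sqrt{k_n}\,\big(\hat\beta_n^{(RLTS)}-\beta^0\big)\xrightarrow{\mathcal L}N(0,4\pi^{-2}Q^{-1}).$$

## 6. Conclusion

Under Assumption A, the RLTS slopes depend to first order on a convergent trimming rule only through its limit. Under asymmetry, the intercept moves by $c_{\hat\lambda_n}-c_\lambda$. For iid data with infinite variance and vanishing trimming, the ratio of the objective functions takes over the role of the retained fraction. The estimator itself is unchanged, so its breakdown properties are unaffected. We have not proved a converse to Theorem 4 or a version of it for dependent data.

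# Appendix

## A. Proofs of the fundamental properties

*Proof of Lemma 1.* Differentiation gives

$$\rho_q'(t)=-2\int_{t-q}^{t+q}(w-t)f(w)\,dw,\qquad \tfrac12\rho_q''(t)=\int_{t-q}^{t+q}f-q\{f(t+q)+f(t-q)\}.$$

Consider a stationary point $t$ for which $[t-q,t+q]$ has positive mass. After a translation and a reflection, we may assume $t=0$ and $f(-q)\ge f(q)$.

We first show that $f(0)>f(-q)$. Suppose not. If the mode is positive, strict monotonicity forces $f=0$ on $[-q,0]$. Then $\int_{-q}^qwf(w)\,dw>0$, a contradiction. If the mode is nonpositive, then $f\ge f(0)$ on $[-q,0]$ and $f\le f(0)$ on $[0,q]$. The function $w\{f(w)-f(0)\}$ is then nonpositive on $[-q,q]$ and has integral zero. So $f$ is a positive constant there, again a contradiction.

Consequently, $\{w\in[-q,q]:f(w)\ge f(-q)\}=[-q,s]$ for some $s>0$. The function $\{f(w)-f(-q)\}(s-w)$ is nonnegative on $[-q,q]$ and positive at zero. By stationarity, its integral equals $s\{\int_{-q}^qf-2qf(-q)\}$. Hence

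$$\int_{-q}^qf>2q\max\{f(-q),f(q)\}.$$

This is the inequality in part 2, and it implies $\rho_q''(t)>0$.

The points $t$ for which $[t-q,t+q]$ has positive mass form an open interval. Inside it $\rho_q<q^2$, outside it $\rho_q=q^2$, and $\rho_q\to q^2$ at its ends. Every stationary point inside it is a strict local minimum, so there is exactly one. This proves existence, uniqueness, and parts 1 and 2.

The implicit function theorem gives the derivatives in part 3. The intervals increase because $|c'|<1$ by part 2.

For part 4, $\ell(0+)=0$ since $f$ is bounded, and $q^2\{1-\ell(q)\}\le\rho_q(c(q))\le\rho_q(0)=o(q^2)$ as $q\to\infty$. If $f_+=f_-=0$, the interval $\{f>0\}$ lies inside $[c-q,c+q]$, so $\ell(q)=1$. □

## B. Proofs of the asymptotic properties

By equivariance, we take $\beta^0=0$. When $P$ is applied to a function with estimated parameters, these are held fixed.

For a given $h$, write $\hat b=\hat\beta_n(h)$. Let $H$ index $h$ smallest absolute residuals at $\hat b$, and let $\hat q$ be the largest of them. Since $\hat b$ is an LS fit on $H$,

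$$\sum_{i\in H}x_ir_i(\hat b)=0.\tag{11}$$

Every class of functions below is contained in a finite-dimensional family described by a fixed number of polynomial inequalities. It is therefore a suitably measurable VC-subgraph class whose index depends only on $p$. We use two published results.

**(E1)** Under A1, if such a class has an envelope in $L^\nu$, then $\mathbb G_n$ converges weakly on it to a Gaussian process with bounded, uniformly $L^\nu$-continuous paths (Arcones and Yu, 1994, Theorem 2.1; for iid data, van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7). In particular, $\mathbb G_n(g-g')=o_p(1)$ uniformly over $\|g-g'\|_\nu\le\delta_n$, for any $\delta_n\to0$. If the envelope is only integrable, truncation and the ergodic theorem yield the uniform law of large numbers (ULLN).

**(E2)** Let $z_1,\dots,z_N$ be iid, let such a class have envelope $F$, and put $D^2=N\,\mathrm EF^2$. If $\sup_gN\,\mathrm Eg^2\le d^2\le D^2$, then

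$$\mathrm E\sup_g\Big|\sum_{i=1}^N\{g(z_i)-\mathrm Eg\}\Big|\le C\Big[d\sqrt{\log(CD/d)}+\{\mathrm E\max_iF^2(z_i)\}^{1/2}\log(CD/d)\Big],$$

where $C$ depends only on the VC index (Chernozhukov et al., 2014, Corollary 5.1). Take $d^2$ to be the larger of $\sup_gN\,\mathrm Eg^2$ and $\mathrm E\max_iF^2(z_i)$. The bound then tends to zero if both quantities do and $D$ stays bounded.

We also use an elementary fact. For integrable $F\ge0$ and $\delta_n\to0$,

$$\max_{|A|\le\delta_nn}n^{-1}\sum_{i\in A}F(x_i,\varepsilon_i)=o_p(1),\tag{12}$$

because the left side is at most $K\delta_n+P_nFI(F>K)$ for every $K$.

**Lemma 5.** *Let A1 and A2 hold and let $\delta_n\to0$. Let $c$ range over a bounded set, with $c=0$ under (Sym). Let $q$ range over a compact subset of $(0,\infty)$ or, under A3, over $[q_0,\infty)$ with $q_0>0$. Put $u=\varepsilon-c$ and $t=x^\top\Delta$. Then, uniformly in $c$, $q$ and $\|\Delta\|\le\delta_n$,*

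$$P_nx(u-t)I(|u-t|\le q)=P_nxuI(|u|\le q)-M(c,q)\Delta+o_p(\|\Delta\|+n^{-1/2}),\tag{13}$$

$$P_n\|x\|\,q\,I(|u-t|=q)=o_p(\|\Delta\|+n^{-1/2}).\tag{14}$$

*Proof.* Let $q_0>0$ and $\bar q\le\infty$ be the bounds on $q$, and put

$$J=I(|u-t|\le q)-I(|u|\le q).$$

The difference of the two empirical means in (13) is

$$-P_n\{xx^\top I(|u-t|\le q)\}\Delta+P_nxuJ .$$

If $J\ne0$, then $\big||u|-q\big|\le|t|$. The distribution function of $\varepsilon$ is uniformly continuous, so $P|J|\to0$ uniformly. By the ULLN, the matrix above equals $Pxx^\top I(|u|\le q)+o_p(1)$.

We split $xuJ$ according to the size of $t$. On $\{|t|>q/2\}$,

$$\|xuJ\|\le3\|\Delta\|\,\|x\|^2I\{\|x\|>q_0/(2\delta_n)\},$$

so this part has $P_n$-mean and $P$-mean $o_p(\|\Delta\|)$. On $\{|t|\le q/2\}$, the functions have the envelope $\|x\|\min(|\varepsilon|+C,2\bar q)\in L^\nu$, and their $L^\nu$ norms tend to zero. By (E1), $(P_n-P)xuJ=o_p(\|\Delta\|+n^{-1/2})$.

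The same split proves (14). On $\{|t|>q/2\}$, use $q\le2|t|$. On $\{|t|\le q/2\}$, the equality $|u-t|=q$ gives $q\le2|u|$, and each function vanishes $P$-almost surely.

It remains to expand $PxuJ$. With $\psi(w)=wf(c+w|x)$,

$$\mathrm E(uJ|x)=\int_q^{q+t}\psi-\int_{-q}^{-q+t}\psi .$$

A unimodal density with mode $w_0$ satisfies $|w-w_0|f(w)\le2\big|\int_{(w+w_0)/2}^wf\big|$. Hence $\psi$ is bounded by a constant not depending on $x$ or $c$, and it vanishes at infinity. For each $x$, it is thus uniformly continuous, uniformly in $c$. By dominated convergence, uniformly in $c$ and $q$,

$$PxuJ=\mathrm E[xx^\top\{\psi(q)-\psi(-q)\}]\Delta+o(\|\Delta\|).$$

This gives (13). □

*Proof of Theorem 2.* Write $\lambda=h/n$, $b_\lambda=c_\lambda e_1$, $\Delta=\hat b-b_\lambda$, $u=u_\lambda$ and $t=x^\top\Delta$. Let $\tilde q$ be the $h$th smallest of the $|\varepsilon_i-c_\lambda|$. All remainders are uniform in $h$. In Steps 1 and 2, we assume $1\notin\Lambda$.

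*Step 1: consistency.* Let $R_n(b,q)=P_n\min\{r^2(b),q^2\}$, and let $R(b,q)$ be its expectation. We use the variational formula for trimmed sums (cf. Rockafellar and Uryasev, 2000):

$$n^{-1}\sum_{i\le h}r_{[i]}^2(b)=\max_{q\ge0}\{R_n(b,q)-(1-\lambda)q^2\}.$$

The maximum is attained at $q^2=r_{[h]}^2(b)$. Likewise, $R(b_\lambda,q)-(1-\lambda)q^2$ is maximal at $q=q_\lambda$.

The ULLN for $R_n$ holds over all $b\in\mathbb R^p$ and bounded $q$, and $\max_h\tilde q=\mathcal O_p(1)$. Therefore

$$\begin{aligned}R(\hat b,q_\lambda)-(1-\lambda)q_\lambda^2&\le L_n(h)/n+o_p(1)\le R(b_\lambda,\tilde q)-(1-\lambda)\tilde q^2+o_p(1)\\&\le R(b_\lambda,q_\lambda)-(1-\lambda)q_\lambda^2+o_p(1).\end{aligned}$$

For a unit vector $v$, apply Lemma 1 conditionally on $x$. It shows that $R(b_\lambda+sv,q_\lambda)-R(b_\lambda,q_\lambda)$ is nondecreasing in $s\ge0$. This difference is positive for $s>0$, since $P(x^\top v\ne0)>0$. For fixed $s>0$, it is continuous in $(\lambda,v)$ and hence bounded away from zero. Thus $\Delta=o_p(1)$.

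The ULLN now gives $P(|u|\le\hat q)=\lambda+o_p(1)$. The distribution function of $|u_\lambda|$ increases strictly near $q_\lambda$, so compactness gives $\hat q-q_\lambda=o_p(1)$.

*Step 2: linearization.* The set $H$ differs from $\{i:|r_i(\hat b)|\le\hat q\}$ only by ties, which (14) controls. Hence (11), (13) and (E1) yield

$$M_\lambda\Delta=n^{-1/2}\mathbb G_n(xuI_\lambda)+PxuI(|u|\le\hat q)+o_p(\|\Delta\|+n^{-1/2}).\tag{15}$$

The matrix $M_\lambda$ is positive definite and continuous in $\lambda$. Under (Sym), the second term on the right is zero, and (6) follows.

Under (Ind), put $d=\hat q-q_\lambda$ and $\mu=\mathrm Ex=Qe_1$. By (14),

$$\lambda=P_nI(|u-t|\le\hat q)+o_p(\|\Delta\|+n^{-1/2}).$$

We expand this equation and (15), using (E1) and the boundedness and uniform continuity of $f$. Up to terms $o_p(\|\Delta\|+|d|+n^{-1/2})$,

$$\begin{aligned}m_\lambda Q\Delta-q_\lambda(f_+-f_-)\mu\,d&=n^{-1/2}\mathbb G_n(xuI_\lambda),\\(f_+-f_-)\mu^\top\Delta+(f_++f_-)\,d&=-n^{-1/2}\mathbb G_nI_\lambda .\end{aligned}$$

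Since $\mu^\top Q^{-1}\mu=1$, the Schur complement of $m_\lambda Q$ in this system is $\ell'(q_\lambda)>0$. The system is thus uniformly invertible, and the remainders are $o_p(n^{-1/2})$.

Adding $\kappa_\lambda$ times the second equation to the first coordinate of the first gives

$$\bar m_\lambda\sqrt n\,\mu^\top\Delta=\mathbb G_n(uI_\lambda-\kappa_\lambda I_\lambda)+o_p(1).$$

Multiplying the first equation by $Q^{-1}-e_1e_1^\top$ gives

$$m_\lambda\sqrt n\,(\Delta-e_1\mu^\top\Delta)=\mathbb G_n\{(Q^{-1}x-e_1)uI_\lambda\}+o_p(1).$$

Together, these prove (6).

*Step 3: fractions near one.* Assume A3, and consider $\lambda\ge1-\delta_n$ for an arbitrary $\delta_n\to0$. We have $c_\lambda=\mathrm E(\varepsilon I_\lambda)/\lambda\to c_1$. By (11) and (12),

$$\hat b=Q^{-1}\mathrm E\,x\varepsilon+o_p(1)=c_1e_1+o_p(1).$$

So $\Delta=o_p(1)$. By the ULLN, both $P(|u|>\hat q)$ and $P(|u|>\tilde q)$ are $o_p(1)$. In particular, $\hat q$ stays away from zero.

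Suppose that $c\to c_1$ and $P(|\varepsilon-c|>q)\to0$. Along subsequences, either $q\to\infty$, or $q$ has a finite limit $q'$ with $P(|\varepsilon-c_1|>q')=0$. In the latter case, $f(c_1\pm q'|x)=0$ almost surely, by continuity. In both cases,

$$qf(c\pm q|x)\to0\ \text{ almost surely},\qquad M(c,q)\to Q.\tag{16}$$

Hence (15) remains valid, with $M_\lambda\to Q$. Since $|\kappa_\lambda|(1-I_\lambda)\le|u_\lambda|(1-I_\lambda)$, the functions $\phi_\lambda$ have an envelope in $L^\nu$ and converge in $L^\nu$ to $\phi_1=Q^{-1}xu_1$.

By (E1), it remains to show that the second term on the right of (15) is $o_p(\varrho)$, where $\varrho=\|\Delta\|+n^{-1/2}$. Under (Sym), it is zero. Under (Ind), its norm is at most $\|\mu\|\,|\tau(\hat q)-\tau(q_\lambda)|$, where $\tau(q)=P|u|I(|u|>q)$. We compare both values of $\tau$ with

$$U=\max_{|A|=n-h}n^{-1}\sum_{i\in A}|u_i| .$$

If $h=n$, then $U=\tau(q_1)=0$. Otherwise, $U=\min_s\{P_n(|u|-s)_++(1-\lambda)s\}$, with the minimum at $\tilde q$. The same formula with $P$ gives $\tau(q_\lambda)$, with the minimum at $q_\lambda$. Thus

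$$(P_n-P)(|u|-\tilde q)_+\le U-\tau(q_\lambda)\le(P_n-P)(|u|-q_\lambda)_+ ,$$

and (E1) gives $U=\tau(q_\lambda)+o_p(n^{-1/2})$.

On the other hand, the complement of $H$ maximizes $\sum_{i\in A}|u_i-t_i|$ over $|A|=n-h$. Using (12), then (14), and then (E1), we obtain

$$U=n^{-1}\sum_{i\notin H}|u_i|+o_p(\varrho)=P_n|u|I(|u-t|>\hat q)+o_p(\varrho)=P|u|I(|u-t|>\hat q)+o_p(\varrho).$$

The last expectation differs from $\tau(\hat q)$ by at most $\mathrm E\int_{||w|-\hat q|\le|t|}|\psi(w)|\,dw$. This is $o_p(\|\Delta\|)$, because $\psi$ is bounded and uniformly continuous and $\psi(\pm\hat q)=o_p(1)$ by (16). Therefore $\tau(\hat q)-\tau(q_\lambda)=o_p(\varrho)$, and (6) holds over $\lambda\ge1-\delta_n$.

*Step 4: conclusion.* If $1\in\Lambda$, Steps 1 and 2 give (6) on $\Lambda\cap(0,1-\delta]$ for every $\delta>0$. They therefore give it on $\Lambda\cap(0,1-\delta_n]$ for some $\delta_n\to0$. Step 3 covers the rest of $\Lambda$.

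Finally, $\lambda\mapsto\phi_\lambda$ is $L^\nu$-continuous on $\Lambda$ and has an envelope in $L^\nu$. The weak convergence follows from (E1). □

*Proof of Theorem 3.* 1. Apply Theorem 2 on a compact neighborhood of $\lambda$ in $(0,1)$, or on $[1/2,1]$ if $\lambda=1$. The limit has continuous paths, so both $\mathbb G_n\phi_{\hat\lambda_n}$ and $\mathbb G_n\phi_{[\lambda n]/n}$ equal $\mathbb G_n\phi_\lambda+o_p(1)$.

Under (Ind) with $\lambda<1$, Lemma 1 gives $dc_\lambda/d\lambda=c'/\ell'=\kappa_\lambda/\bar m_\lambda$. Hence $c_{[\lambda n]/n}-c_\lambda=\mathcal O(1/n)$. In the other cases, this difference is zero. All claims now follow from (6).

2. By block inversion of $Q$, the slope part of (5) is $\Omega^{-1}\zeta u_\lambda I_\lambda/m_\lambda$, where $\zeta$ is the centered vector of nonconstant regressors. Put $v_\lambda=\mathrm Eu_\lambda^2I_\lambda$. The intervals in Lemma 1 are nested and $\mathrm Eu_\lambda I_\lambda=0$, so

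$$\mathrm E\,u_\lambda I_\lambda u_{\lambda'}I_{\lambda'}=v_{\min(\lambda,\lambda')}.$$

The slope part of $Z$ is therefore distributed as $\tilde Z(\lambda')=W(v_{\lambda'})/m_{\lambda'}$. Here $W$ is a Brownian motion with covariance $\Omega^{-1}$ in dimension $p-1\ge2$. Differentiation gives $dv_{\lambda'}/d\lambda'=q_{\lambda'}^2>0$ on $(0,1)$. As $f$ is continuously differentiable, $m_{\lambda'}$ is a continuously differentiable function of $v_{\lambda'}$ there.

The equality $\tilde Z(\lambda')=\tilde Z(\lambda)$ means

$$W(v_{\lambda'})-(m_{\lambda'}/m_\lambda)W(v_\lambda)=0.\tag{17}$$

Condition on $W(v_\lambda)$, and let $\lambda'$ range over a compact subinterval of $(0,1)\setminus\{\lambda\}$. On the corresponding time interval, the conditional law of $W$ is absolutely continuous with respect to its unconditional law. By the Cameron–Martin theorem, so is the conditional law of the left side of (17). Brownian motion in dimension at least two does not return to the origin, so (17) almost surely has no solution in this interval. If $\lambda'=1\ne\lambda$ belongs to $\Lambda$, the left side of (17) is a nondegenerate normal vector.

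By a countable union, continuity and compactness,

$$\inf_{\lambda'\in\Lambda:\,|\lambda'-\lambda|\ge\eta}\|\tilde Z(\lambda')-\tilde Z(\lambda)\|>0\quad\text{almost surely, for every }\eta>0 .$$

By the continuous mapping theorem, the same infimum for the slope part of $\mathbb G_n\phi$ is bounded away from zero in probability. By (6) and the hypothesis, the slope part of $\mathbb G_n(\phi_{\hat\lambda_n}-\phi_\lambda)$ is $o_p(1)$. Hence $P(|\hat\lambda_n-\lambda|\ge\eta)\to0$. □

*Proof of Theorem 4.* The density $g(w)=f(w)+f(-w)$ of $|\varepsilon|$ is nonincreasing. With $V(w)=\int_0^wz^2g(z)\,dz$, this gives

$$w^3g(w)\le3V(w),\qquad V(2w)\le8V(w),\qquad V(w)\le w^2.\tag{18}$$

Also, $wg(w)\to0$ and $V(w)\to\infty$ as $w\to\infty$.

*Step 1: preliminary bounds.* Let $h$ be any random sequence with $h/n\to1$ in probability, and put $\Sigma_H=\sum_{i\in H}\varepsilon_i^2$. Then $\Sigma_H/n\ge\Sigma(h)/n\to\infty$ in probability. For each $K$,

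$$\sum_{i\in H}\|x_i\||\varepsilon_i|\le K\sum_{i=1}^n\|x_i\|+\Big\{\sum_{i=1}^n\|x_i\|^2I(|\varepsilon_i|>K)\Big\}^{1/2}\Sigma_H^{1/2},$$

so the left side is $o_p(\sqrt{n\Sigma_H})$. By (11) and (12), $n\|\hat b\|^2=o_p(\Sigma_H)$. Since

$$\Sigma_H-\sum_{i\in H}(x_i^\top\hat b)^2=L_n(h)\le\Sigma(h)\le\Sigma_H,$$

the ratios of $L_n(h)$, $\Sigma(h)$ and $\Sigma_H$ tend to one. For $h=h_n$, this is the first claim.

For $\delta>0$, we have $L_n([(1-\delta)n])\le\Sigma([(1-\delta)n])=\mathcal O_p(n)$. So (8) forces $\hat h_n/n\to1$. From now on, $h=\hat h_n$. We have shown that, in probability,

$$\Sigma_H\sim\Sigma(\hat h_n)\sim L_n(\hat h_n)\sim s_n^2,\qquad \sqrt n\|\hat b\|=o_p(s_n).\tag{19}$$

Also, $L_n(\hat h_n)/n\le\hat q^2\le L_n(\hat h_n)$.

If $\hat q>0$, then $H=\{i:|r_i(\hat b)|\le\hat q\}$ almost surely. Otherwise, some $i\in H$ and $j\notin H$ are tied at $\hat q$, and (11) also holds after exchanging them. This gives $x_ir_i(\hat b)=x_jr_j(\hat b)$. Because of the intercept, it follows that $\varepsilon_i=\varepsilon_j$, which has probability zero.

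Write $x_i^\top\hat b=\hat c+\zeta_i^\top\hat\gamma$, with $\hat c=0$ in the version $\zeta=x$. We will find a random $h'$ such that $\Sigma(h')/s_n^2\to1$ in probability and

$$\sum_{i\in H}\zeta_i(\varepsilon_i-\hat c)=T(h')+o_p(s_n+n\|\hat\gamma\|).\tag{20}$$

This suffices for the theorem. By (11) and (12), the left side of (20) equals $n\{\Omega+o_p(1)\}\hat\gamma$. Given the absolute errors, $T(\cdot)$ has independent centered increments with covariances $a_i^2\Omega$. Thus $T(h_n)=\mathcal O_p(s_n)$. Kolmogorov's inequality over $\{j:|\Sigma(j)-s_n^2|\le\eta s_n^2\}$, with $\eta$ arbitrarily small, gives $T(h')=T(h_n)+o_p(s_n)$. So (20) implies (9). If $a_{h_n}/s_n\to0$, the conditional Lindeberg condition holds for $T(h_n)/s_n$, and (10) follows.

*Step 2: a conditionally nonrandom scale.* Put

$$a=a_{h_n},\qquad k=n-h_n,\qquad \theta=n\int_a^\infty g,\qquad \sigma^2=a^2+nV(a).$$

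As $\theta/n$ has the Beta$(k+1,n-k)$ law, $\theta/(k+1)$ is bounded away from zero and infinity in probability, and $\theta/n\to0$.

Given $a$, the sample consists, up to order, of three independent groups:

- one observation with $|\varepsilon|=a$;
- $h_n-1$ iid observations from $P(\cdot\mid|\varepsilon|<a)$;
- $k$ iid observations from $P(\cdot\mid|\varepsilon|>a)$.

In each group, $x$ keeps its law and is independent of $\varepsilon$. Let $\mathrm E_a$ be the conditional expectation, and let $\sum'$ be the sum over the last two groups. For every $F\ge0$,

$$\textstyle\sum'\mathrm E_aF(x_i,\varepsilon_i)\le C_n\,nPF,\qquad C_n=\max\Big\{\dfrac{h_n-1}{n-\theta},\dfrac k\theta\Big\}=\mathcal O_p(1).\tag{21}$$

The variable $s_n^2-a^2$ has conditional mean $nV(a)\{1+o_p(1)\}$, and its conditional variance is at most $a^2$ times this mean. Markov's inequality gives $s_n=\mathcal O_p(\sigma)$. Conversely, fix a small $\eta>0$. If $a^2\ge\eta\sigma^2$, then $s_n^2\ge\eta\sigma^2$. If not, Chebyshev's inequality gives $s_n^2\ge\sigma^2/4$ outside an event of probability $\mathcal O(\eta)+o(1)$. Hence $\sigma=\mathcal O_p(s_n)$.

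We next bound $\hat q$ by a function of $a$. For large $K$, let $w^*>a$ solve $nV(w^*)=K^3\sigma^2$, and put $\bar q=2\min(w^*,K\sigma)$. We claim that

$$\lim_{K\to\infty}\limsup_{n\to\infty}P(\hat q>\bar q)=0 .$$

On $\{w^*>K\sigma\}$, this follows from $\hat q^2\le L_n(\hat h_n)=\mathcal O_p(\sigma^2)$. On $\{w^*\le K\sigma\}$,

$$(K^3-1)\sigma^2\le n\{V(w^*)-V(a)\}\le K^2\sigma^2\theta .$$

If $k=0$, this event has small probability for large $K$, because $\mathrm E\theta\le1$. If $k\ge1$, choose $C_0$ with $P(\|x\|\le C_0)\ge1/2$, and let

$$Y=\sum_{i=1}^n\varepsilon_i^2I(a<|\varepsilon_i|\le w^*,\ \|x_i\|\le C_0).$$

Then $\mathrm E_aY\ge k(K^3-1)\sigma^2/(2\theta)$, and the conditional variance of $Y$ is at most $K^2\sigma^2\mathrm E_aY$. By Chebyshev's inequality and (19), $Y>\Sigma_H$ outside an event whose probability is small for large $K$. Some observation counted in $Y$ then lies outside $H$, so $\hat q\le w^*+C_0\|\hat b\|$. Finally, $\|\hat b\|=o_p(w^*)$, since $w^*\ge\sigma/\sqrt n$ by (18). This proves the claim.

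After discarding an event of arbitrarily small probability, we may therefore assume the following, for a constant $C$ and a nonrandom $\delta_n\to0$. The value of $a$ satisfies

$$C_n\le C,\qquad \sigma/\sqrt n\ge1/\delta_n,\qquad \bar q\le C\sigma,\qquad nV(2\bar q)\le C\sigma^2,\tag{22}$$

and the estimates satisfy

$$\frac{\sigma}{C\sqrt n}\le\hat q\le\bar q,\qquad |\hat c|+\|\hat\gamma\|\le\frac{\delta_n\sigma}{\sqrt n},\qquad \sum_{i=1}^n(x_i^\top\hat b)^2\le\delta_n^2\sigma^2.\tag{23}$$

Below, we condition only on $a$. The bounds are uniform over the values of $a$ satisfying (22), and $C$ may change from line to line. Put $\eta_n=\delta_n^{1/7}$.

*Step 3: the case $\hat q>\eta_n\sigma$.* The interval $[\eta_n\sigma/2,2\bar q]$ has length at most $C\sigma$. On it, (18) and (22) give $ng(w)\le C/(\eta_n^3\sigma)$. Consider the pairs of absolute errors that lie in this interval within $2\delta_n\sigma$ of each other. By (21) and independence, their conditional expected number is at most

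$$C\delta_n(\eta_n^{-6}+\eta_n^{-3})\to0,$$

where the second term counts the pairs containing $a$.

Let $H_0$ index the $\hat h_n$ smallest absolute errors. If $i\in H\setminus H_0$ and $j\in H_0\setminus H$, then (23) gives

$$\hat q-\delta_n\sigma\le|\varepsilon_j|<|\varepsilon_i|\le\hat q+\delta_n\sigma .$$

For large $n$, this is such a pair. So in the present case, $H=H_0$ outside an event of vanishing probability.

The left side of (20) is then $T(\hat h_n)-\hat c\sum_{i\in H_0}\zeta_i$. In the version $\zeta=x$, we have $\hat c=0$. In the other version, the $\zeta_i$ are centered and independent of the errors, so Kolmogorov's inequality gives $\sum_{i\in H_0}\zeta_i=\mathcal O_p(\sqrt n)$. By (23), equation (20) holds with $h'=\hat h_n$.

*Step 4: the case $\hat q\le\eta_n\sigma$.* Let $q^*=\min(\bar q,\eta_n\sigma)$. Consider all $(c,\gamma,q)$ with

$$|c|+\|\gamma\|\le\delta_n\sigma/\sqrt n,\qquad \sigma/(C\sqrt n)\le q\le q^*,$$

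and with $c=0$ in the version $\zeta=x$. Put $u=\varepsilon-c$, $t=\zeta^\top\gamma$ and $\xi=1+\|\zeta\|$. Then $|c|+|t|\le C\delta_nq\xi$, and $|c|\le q/4$ for large $n$. Define $J$ as in Lemma 5, and let

$$B=I\big\{\big||\varepsilon|-q\big|\le\min(|c|+|t|,\,3q/4)\big\}.$$

For $q/4\le w\le2q$, (18) and (22) give $nw^2g(w)\le C\sigma^2/q$. Hence, uniformly in the parameters,

$$nP\xi^2\varepsilon^2B\le C\sigma^2\,\mathrm E\,\xi^2\min(1,C\delta_n\xi)=o(\sigma^2).\tag{24}$$

Consider the three classes

$$D_1=\zeta uJ\,I(|t|\le q/2),\qquad D_2=\zeta\{uI(|u|\le q)-\varepsilon I(|\varepsilon|\le q)\},\qquad D_3=\varepsilon^2B/\sigma .$$

If $D_1\ne0$, then $B=1$ and $|u|\le2|\varepsilon|$. If the two indicators in $D_2$ differ, then $B=1$. If $B=1$, then $|\varepsilon|\le2\eta_n\sigma$. So each $\|D_j\|$ is at most $2\xi|\varepsilon|B+\xi|c|$. By (21) and (24), $\sum'\mathrm E_a\|D_{j,i}\|^2=o(\sigma^2)$ uniformly.

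A common envelope is

$$F=\xi\{2|\varepsilon|I(|\varepsilon|\le2q^*)+\delta_n\sigma/\sqrt n\}\le5\eta_n\sigma\xi ,$$

and $\sum'\mathrm E_aF_i^2\le C\sigma^2$ by (21) and (22). For every $\eta>0$, the maximum over the two iid groups satisfies

$$\mathrm E_a\max_iF_i^2\le\eta^2\sigma^2+C\sigma^2\,\mathrm E\,\xi^2I\{\xi>\eta/(5\eta_n)\},$$

so it is $o(\sigma^2)$. Applying (E2) to $D_j/\sigma$ in each iid group, we obtain

$$\textstyle\sup\big\|\sum'(D_{j,i}-\mathrm E_aD_{j,i})\big\|=o_p(\sigma),\qquad j=1,2,3 .$$

The one remaining observation contributes at most $5\eta_n\sigma\xi_i=o_p(\sigma)$.

We now bound the means. By (21),

$$\textstyle\sum'\mathrm E_a\|D_{1,i}\|\le Cn\|\gamma\|\,\mathrm E\|\zeta\|^2\sup_{w\ge q/4}wg(w)=o(n\|\gamma\|),$$

because $q\ge1/(C\delta_n)$. Next, $\mathrm E_aD_{2,i}=0$, since either $\zeta$ is centered or $c=0$. Finally, $\sum'\mathrm E_aD_{3,i}=o(\sigma)$ by (24).

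The part of $\zeta uJ$ left out of $D_1$ satisfies

$$\sum_{i=1}^n\|\zeta_iu_iJ_i\|I(|t_i|>q/2)\le3\|\gamma\|\sum_{i=1}^n\|\zeta_i\|^2I\{\|\zeta_i\|>1/(C\delta_n)\}=o_p(n\|\gamma\|).$$

Evaluating these bounds at $(\hat c,\hat\gamma,\hat q)$ proves (20) with $h'=\#\{i:|\varepsilon_i|\le\hat q\}$.

It remains to check that $\Sigma(h')/s_n^2\to1$. Let $i$ belong to exactly one of $H$ and $\{i:|\varepsilon_i|\le\hat q\}$. Then $\big||\varepsilon_i|-\hat q\big|\le|x_i^\top\hat b|$. So either $B_i=1$, or $|x_i^\top\hat b|>3\hat q/4$ and hence $|\varepsilon_i|\le3|x_i^\top\hat b|$. Therefore

$$|\Sigma(h')-\Sigma_H|\le\sigma\sum_{i=1}^nD_{3,i}+9\sum_{i=1}^n(x_i^\top\hat b)^2=o_p(\sigma^2).$$

Together with (19) and $\sigma=\mathcal O_p(s_n)$, this completes the proof. □

## References

[1] Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. *Journal of Theoretical Probability* **7**, 47–71.

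[2] Bednarski, T. and Clarke, B. R. (2002). Asymptotics for an adaptive trimmed likelihood location estimator. *Statistics* **36**, 1–8.

[3] Bednarski, T., Clarke, B. R. and Schubert, D. (2010). Adaptive trimmed likelihood estimation in regression. *Discussiones Mathematicae Probability and Statistics* **30**, 203–219.

[4] Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. *Journal of the Royal Statistical Society, Series B* **85**, 886–912.

[5] Berkes, I., Horváth, L. and Schauer, J. (2011). Asymptotics of trimmed CUSUM statistics. *Bernoulli* **17**, 1344–1367.

[6] Butler, R. W. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. *The Annals of Statistics* **10**, 197–204.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *The Annals of Statistics* **42**, 1564–1597.

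[8] Čížek, P. (2006). Least trimmed squares in nonlinear regression under dependence. *Journal of Statistical Planning and Inference* **136**, 3967–3988.

[9] Čížek, P. (2010). Reweighted least trimmed squares: an alternative to one-step estimators. CentER Discussion Paper 2010–91, Tilburg University.

[10] Čížek, P. (2011). Semiparametrically weighted robust estimation of regression models. *Computational Statistics and Data Analysis* **55**, 774–788.

[11] Čížek, P. (2013). Reweighted least trimmed squares: an alternative to one-step estimators. *Test* **22**, 514–533.

[12] Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *The Annals of Statistics* **30**, 583–616.

[13] Griffin, P. S. and Pruitt, W. E. (1987). The central limit problem for trimmed sums. *Mathematical Proceedings of the Cambridge Philosophical Society* **102**, 329–349.

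[14] He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *The Annals of Statistics* **20**, 2161–2167.

[15] Hill, J. B. (2013). Least tail-trimmed squares for infinite variance autoregressions. *Journal of Time Series Analysis* **34**, 168–186.

[16] Jaeckel, L. A. (1971). Some flexible estimates of location. *The Annals of Mathematical Statistics* **42**, 1540–1552.

[17] Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

[18] Johansen, S. and Nielsen, B. (2016). Analysis of the Forward Search using some new results for martingales and empirical processes. *Bernoulli* **22**, 1131–1183.

[19] Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* **2**, 21–41.

[20] Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79**, 871–880.

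[21] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[22] Víšek, J. Á. (2006). The least trimmed squares. Part III: Asymptotic normality. *Kybernetika* **42**, 203–224.

[23] Zuo, Y. (2024). Large sample behavior of the least trimmed squares estimator. *Mathematics* **12**, 3586.
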